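# The Limits of Triply Robust Off-Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

The triply robust estimator of Liu et al. (2019) adds a robust regression reward model to doubly robust off-policy evaluation. Its largest reported gains arise when the logging policy is unknown. We determine how much robustness is possible in that setting, for binary rewards, strict overlap, and $n$ samples from an unknown distribution on $N$ contexts.

Suppose that at every context the logging policy and mean rewards lie in one fixed compact set, on which the policy value is not constant. We prove that the minimax root mean squared error has order
$$n^{-1/2}+\Delta\min\{1,\,N/(n\log n)\},$$
where $\Delta$ is the least worst-case bias of a one-sample estimate. When $N\gg n\log n$, the error converges to $\Delta$ itself.

For a deterministic target policy, a set of importance weights $w$ and mean rewards $\mu$ has $\Delta=0$ exactly when it lies on a conic $(w-\alpha)(\mu-\beta)=\gamma$. The case $\gamma=0$ is double robustness. The case $\gamma\neq0$ is the robust regression formula, with known coefficients of either sign. Every other such set has the same minimax rate as making no assumption beyond overlap.

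## 1 Introduction

Off-policy evaluation (OPE) estimates the value of a target policy from contextual bandit data collected by a different, logging policy. When the logging policy is unknown and contexts rarely repeat, an estimator has to rely on a working model. Direct methods rely on a reward model, and inverse propensity scoring relies on a logging model. Doubly robust (DR) methods need only one of the two to be right.

Liu, Liu, Anandkumar and Yue (2019) proposed a third layer of protection. Their triply robust (TR) estimator fits the reward by robust regression, which makes the predicted reward a function of the importance weight. Their bias, variance and minimax bounds treat the logging policy as given, while their experiments favor TR most when it is estimated.

In this paper, we ask how far any estimator can extend double robustness when the logging policy is unknown. The robust regression formula turns out to be central to the answer. For binary rewards and strict overlap, our contributions are:

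- We show that the robust regression formula and the DR assumption are instances of one equation. With known coefficients, the formula admits an unbiased estimator that never uses the logging policy.
- We prove a minimax lower bound for every model that constrains each context separately. We give an estimator that matches it whenever one fixed constraint, with nonconstant value, is imposed at all contexts. The earlier sharp rate in $n$ and $N$ concerns the unrestricted model (Zeng et al., 2024; Tan and Syrgkanis, 2026).
- For deterministic targets, we classify the sets of weights and rewards that allow error $O(n^{-1/2})$ for all $N$. Adding a single point to the DR assumption already brings back the unrestricted rate.
- For deterministic targets, we also rule out triple robustness in the weaker sense that one assumption holds at all contexts. We find the sharp rate when one robust regression coefficient must be learned.

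## 2 Preliminaries

### 2.1 Off-Policy Evaluation with an Unknown Logging Policy

We observe $n$ independent tuples $(x,a,r)$. The context $x\in\{1,\dots,N\}$, where $N\ge2$, has unknown probabilities $t_x$. The action $a$ is drawn by an unknown logging policy $p(a|x)$ from a finite set with at least two elements. The reward $r\in\{0,1\}$ has unknown mean $\mu(x,a)$.

Let $\nu_x$ be the law of $(a,r)$ given $x$. The known target policy $\pi$ has value
$$V=\sum_x t_x\,v_x(\nu_x),\qquad v_x(\nu_x)=\sum_a\pi(a|x)\,\mu(x,a).$$
The importance weight is $w=\pi/p$. Throughout, we assume **strict overlap**: for a fixed $W>1$, we have $p(a|x)\ge1/W$ whenever $\pi(a|x)>0$. For a deterministic target this is the usual bound $w\le W$.

### 2.2 Doubly and Triply Robust Methods

Given estimates $\hat w$ and $\hat\mu$, DR averages
$$\sum_{a'}\pi(a'|x)\hat\mu(x,a')+\hat w(x,a)\big(r-\hat\mu(x,a)\big).$$
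TR obtains $\hat\mu$ by inserting $\hat w$ into the robust regression formula (Chen et al., 2016; Liu et al., 2019)
$$\mu=\frac{-2\rho_{xr}f(x,a)/w+\mu_0\sigma_0^{-2}}{2\rho_r/w+\sigma_0^{-2}}. \tag{1}$$
Here $f$ is a feature map, $\rho_r$ and $\rho_{xr}$ are coefficients, and $\mu_0$ and $\sigma_0^2$ are the mean and variance of a base distribution. Those authors derive (1) from a game. We treat it as a working model for the mean reward, which may or may not be correct.

### 2.3 Models and Minimax Error

A **model** assigns to each context a nonempty compact set $C_x$ of laws satisfying strict overlap. Its minimax error is
$$R_n=\inf_{\hat V}\ \sup_{t,\ \nu_x\in C_x}\ \big(E(\hat V-V)^2\big)^{1/2}.$$
A **score** is a function $\phi(a,r)$. The **gap** of the model at context $x$ is
$$\Delta_x=\min_\phi\ \max_{\nu\in C_x}\ |v_x(\nu)-E_\nu\phi|.$$
The minimum is attained, since this is a distance to a finite-dimensional space of continuous functions.

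Fix optimal scores $\phi_x$, and let $\Lambda$ bound all the $|\phi_x|$. Let $\kappa$ be the diameter of $\{v_x(\nu):x\le N,\ \nu\in C_x\}$. Order the contexts so that $\Delta_1\ge\dots\ge\Delta_N$, and put
$$m=\lceil n\log n\rceil,\qquad B_n=\frac1m\sum_{x\le\min(N,m)}\Delta_x .$$

## 3 The Limits of Robustness for OPE

### 3.1 Robust Regression and Double Robustness as Conics

**Proposition 1.** *Let $\alpha,\beta,\gamma$ be functions of $(x,a)$, with $\alpha=\gamma=0$ where $\pi(a|x)=0$. The score*
$$\phi_x(a,r)=\sum_{a'}\pi(a'|x)\beta(x,a')+\alpha(x,a)\big(r-\beta(x,a)\big)+\gamma(x,a) \tag{2}$$
*satisfies*
$$v_x(\nu_x)-E_{\nu_x}\phi_x=\sum_{a:\,\pi(a|x)>0}p(a|x)\,\big[(w-\alpha)(\mu-\beta)-\gamma\big](x,a).$$

This follows by expanding the right side and using $pw=\pi$. Hence the sample average of (2) is unbiased whenever
$$(w-\alpha)(\mu-\beta)=\gamma. \tag{3}$$
In this paper, a **conic** means the solution set of (3).

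**The degenerate case.** With $(\alpha,\beta,\gamma)=(\hat w,\hat\mu,0)$, the score is that of DR. The conic is the **DR cross** $\{w=\hat w\}\cup\{\mu=\hat\mu\}$.

**The nondegenerate case.** Clearing the denominator in (1) gives (3) with
$$\alpha=-2\rho_r\sigma_0^2,\qquad\beta=\mu_0,\qquad\gamma=-2\sigma_0^2(\rho_{xr}f+\rho_r\mu_0).$$
Every conic with $\gamma\ne0$ arises in this way if $\rho_r$ may be any real number. So a correct robust regression model with known coefficients has an unbiased estimator that needs no logging model. For $\rho_r>0$, it is DR with a constant *negative* weight, plus an offset.

TR itself does not have this property. For a deterministic target and a correct model (1), Proposition 1 shows that its bias at a context is
$$\frac{\gamma\,(w-\hat w)^2}{w\,(w-\alpha)(\hat w-\alpha)}.$$

### 3.2 An Estimator for Any Model

When the gap is positive, repeated contexts can remove part of the bias. Let $T_k$ be the Chebyshev polynomial of degree $k\geq1$, and define $c_0,c_1,\dots$ by
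$$\sum_{j\ge0}c_j\frac{u^j}{j!}=\frac{1-T_k(1-u/k)}{ku}. \tag{4}$$
Then $c_0=1$, and $c_j=0$ for $j\ge k$.

Draw $n'\sim\mathrm{Poi}(n/2)$. If $n'>n$, output $1/2$. Otherwise retain the first $n'$ samples. Let $J_{i,a}$ count the retained samples other than $i$ that have context $x_i$ and action $a$. Let $\bar r_{i,a}$ be their mean reward, or zero if there are none. Output
$$\hat V=\frac2n\sum_{i\le n'}\Big[(1-G_i)\,\phi_{x_i}(a_i,r_i)+G_i\sum_a\pi(a|x_i)\,\bar r_{i,a}\Big],\qquad G_i=\prod_{a:\,\pi(a|x_i)>0}(1-c_{J_{i,a}}). \tag{5}$$
This uses the score at contexts seen once and empirical rewards at well-sampled contexts. In between, it combines the two with signed weights.

### 3.3 Bias and Variance Analysis

**Theorem 1.** *Fix $\varepsilon\in(0,1)$, and let $k=\lceil\varepsilon\log n/\log(8\cdot25^W)\rceil$. For every model, every $n\ge2$, and every distribution in the model, the estimator (5) satisfies*
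$$E(\hat V-V)^2\le K\Big(B_n^2+\frac1n+\frac{\min(N,n)}{n^{2-\varepsilon}}\Big),$$
*where $K$ depends only on $W,\Lambda,\varepsilon$.*

The first term bounds the squared bias, and the other two bound the variance. The bias is proportional to the gaps because the same weight $G_i$ multiplies the whole difference between the empirical reward and the score. The proof is in Appendix A.

### 3.4 Minimax Analysis

**Theorem 2.** *There is a universal $c>0$ such that, for every model and every $n\ge8$,*
$$R_n\ge c\,\big(B_n+\kappa\,n^{-1/2}\big).$$
*If all gaps equal $\Delta$, and both $n$ and $N/(n\log n)$ tend to infinity, then*
$$R_n\ge(1-o(1))\,\Delta-\kappa/(8\sqrt n).$$

The proof is in Appendix B. For models whose contexts share one gap, the two theorems combine as follows.

**Corollary 1.** *Suppose all gaps equal $\Delta$, $\kappa>0$ and $n\geq8$. Fix $\varepsilon\in(0,1/4)$. If $\Delta\le n^{-1/2}$ or $\Delta\ge n^{2\varepsilon-1/2}$, then*
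$$R_n\asymp\frac1{\sqrt n}+\Delta\min\Big\{1,\frac N{n\log n}\Big\},$$
*with constants depending only on $W,\Lambda,\kappa,\varepsilon$. If $\Lambda$ stays bounded, $\Delta\sqrt n\to\infty$ and $N/(n\log n)\to\infty$, then $R_n/\Delta\to1$.*

Any fixed $\Delta$ meets the condition for large $n$.

Now let the target be deterministic, and write $(w,\mu)$ for the weight and mean reward of the target action. A compact set $S\subseteq\Omega=[1,W]\times[0,1]$ defines the model in which $(w,\mu)\in S$ at every context and nothing else is restricted.

**Theorem 3.** *Fix such a set $S$ on which $\mu$ is not constant. The following hold for all large $n$, uniformly in $N\geq2$, with constants depending on $S$ and $W$.*

1. *If $S$ lies on a conic, then $R_n\asymp n^{-1/2}$.*
2. *Otherwise $R_n\asymp n^{-1/2}+\min\{1,N/(n\log n)\}$, which is also the rate for $S=\Omega$.*
3. *Let $S_0$ be the part in $\Omega$ of a DR cross with $(\hat w,\hat\mu)\in\Omega$, or an arc in $\Omega$ of a conic with $\gamma\neq0$. Adding to $S_0$ any point of $\Omega$ off its conic gives case 2.*

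Thus double robustness and robust regression are each maximal. If we know only that, at each context, the logging estimate is right, the reward estimate is right, or the robust regression formula is right, we obtain no better rate than under overlap alone. Corollary 1 and Theorem 3 are proved in Appendix C.

### 3.5 Global Assumptions and Learned Coefficients

Multiple robustness usually asks for less: one of the working models is assumed to hold at *all* contexts. Also, the coefficients in (1) are learned in practice. We now address both points.

Keep the target deterministic, and fix $\alpha<0$ and $\beta\in(0,1)$. Let $\Gamma$ be a compact interval such that $0<\beta+\gamma/(w-\alpha)<1$ for all $\gamma\in\Gamma$ and $w\in[1,W]$. Fix a nonzero interior point $\gamma_0\in\Gamma$ and a weight $\hat w\in(1,W)$. Let $\hat\mu=\beta+\gamma_0/(\hat w-\alpha)$, which is the fit used by TR. Define three classes of distributions with strict overlap:

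- $\mathcal P_{\rm log}$, in which $w=\hat w$ at all contexts;
- $\mathcal P_{\rm rew}$, in which $\mu=\hat\mu$ at all contexts;
- $\mathcal P_\gamma$, in which (3) holds at all contexts.

**Theorem 4.** *Let $r_n=\min\{1,\ n^{-1/2}+\sqrt N/n\}$. For all large $n$ and all $N\geq2$, with constants depending only on the fixed quantities above:*

1. *The minimax error over $\mathcal P_{\gamma_0}\cup\mathcal P_{\rm log}$, and that over $\mathcal P_{\gamma_0}\cup\mathcal P_{\rm rew}$, are at least of order $r_n$.*
2. *The minimax error over $\bigcup_{\gamma\in\Gamma}\mathcal P_\gamma$ has order exactly $r_n$.*

Each of $\mathcal P_{\rm log}\cup\mathcal P_{\rm rew}$ and $\mathcal P_{\gamma_0}$ allows error $O(n^{-1/2})$. Yet no estimator is uniformly consistent over their union when $N\ge n^2$. One unknown coefficient causes the same failure, although an unknown constant reward is estimable at rate $n^{-1/2}$ for every $N$. The proof is in Appendix D.

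## 4 Related Work

**Robust Regression and Multiple Robustness:** Formula (1) comes from Chen et al. (2016). It was brought to OPE by Liu et al. (2019) and Guo et al. (2024). DR goes back to Robins et al. (1994), and to Dudík et al. (2011) for bandits. Han and Wang (2013) combine several ordinary logging and reward models, in which the reward does not depend on the unknown propensity. Rotnitzky et al. (2021) characterize the *functionals* whose one-step estimators have a product-form bias. We fix the functional and characterize the *models*.

**Minimax Rates:** Li et al. (2015) and Wang et al. (2017) study a known logging policy. For an unknown one, the closest work is Zeng et al. (2024). They prove a lower bound of order $n^{-1/2}+N/(n\log n)$ for the unrestricted model when $N\lesssim n\log n$. Tan and Syrgkanis (2026) report the matching upper bound for the average treatment effect. Theorem 3 shows that this lower bound already holds on any four points that lie on no conic. Theorems 1 and 2 give its dependence on the model.

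**Structure-Agnostic Estimation:** Balakrishnan et al. (2023), Jin and Syrgkanis (2025) and Bonvini et al. (2024) prove product-of-errors lower bounds, up to constants, for continuous covariates. For sup-norm errors, Section 5 gives the dependence on $N$ and the exact limiting constant.

**Techniques:** Duality between linear estimators and least favorable pairs is classical (Donoho and Liu, 1991; Polyanskiy and Wu, 2019). Moment matching, size-biased priors and Chebyshev weights on counts come from Jiao et al. (2015) and Wu and Yang (2016, 2019). Our lower bound splits the matching into two parts. The model supplies a pair of priors that match first moments, and the unknown context probabilities cancel the higher moments. Appendix D uses the standard random-sign mixture, as in Paninski (2008).

## 5 Examples

Both examples use a deterministic target, with $p=1/w$. By Appendix C, the gap is the uniform distance from $\mu$ to the span of $1$, $p$ and $p\mu$.

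**Approximately correct estimates.** Suppose that $|p/\hat p-1|\le\delta_p$ and $|\mu-\hat\mu|\le\delta_\mu$. The centers may depend on $x$, and each box is assumed to lie in the allowed range.

The DR score has bias at most $\delta_p\delta_\mu$. Conversely, define two mixtures of pairs $(p,\mu)$, indexed by $\pm$:
$$\text{mass }\tfrac{1+\delta_p}2\text{ at }\big(\hat p(1-\delta_p),\ \hat\mu\pm\delta_\mu\big),\qquad\text{mass }\tfrac{1-\delta_p}2\text{ at }\big(\hat p(1+\delta_p),\ \hat\mu\mp\delta_\mu\big).$$
They have the same means of $p$ and of $p\mu$, while their means of $\mu$ are $\hat\mu\pm\delta_p\delta_\mu$. Hence $\Delta=\delta_p\delta_\mu$.

Under the conditions of Corollary 1,
$$R_n\asymp n^{-1/2}+\delta_p\delta_\mu\min\{1,N/(n\log n)\}.$$
When $\delta_p\delta_\mu\gg n^{-1/2}$ and $N\gg n\log n$, DR is asymptotically minimax, including the constant.

**Other reward formulas.** Replace (1) by a known relation $\mu=h(p)$, with $|p-\hat p|\le\delta$ and $\hat p\in(1/W,1)$. Suppose $h$ is $C^3$, takes values in $[0,1]$, and has $2h'+\hat ph''\ne0$, with all derivatives taken at $\hat p$. Then, as $\delta\to0$,
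$$\Delta=\frac{|2h'h'''-3h''^2|}{24\,|2h'+\hat ph''|}\,\delta^3+o(\delta^3). \tag{6}$$

To prove this, put $q(p)=ph(p)$ and $y=p-\hat p$. Taylor expansion gives
$$h(p)-\frac{h''}{q''}\,q(p)=\text{affine}+\frac{\theta y^3}6+o(\delta^3),\qquad\theta=\frac{2h'h'''-3h''^2}{q''}.$$
The upper bound follows from $|y^3-\frac34\delta^2y|\le\delta^3/4$ for $|y|\leq\delta$.

For the lower bound, place signed weights $D_3=\frac16(-1,2,-2,1)$ and $D_2=(1,-1,-1,1)$ at $y=\delta(-1,-\frac12,\frac12,1)$. Then $D_3$ annihilates quadratics, $D_3y^3=\delta^3/4$, and $D_2$ annihilates affine functions. Also $D_3q/D_2q=O(\delta)$. So $D=D_3-(D_3q/D_2q)D_2$ annihilates $1,p,q$ and has total variation norm $1+O(\delta)$. Since $Dh=\theta\delta^3/24+o(\delta^3)$, (6) follows.

A known relation therefore allows bias $O(\delta^3)$. If $\theta\ne0$ and $N\ge n\log n$, Theorem 2 shows that no estimator has error $o(\delta^3)$. Where $h'\neq0$, the expression $2h'h'''-3h''^2$ is $2h'^2$ times the Schwarzian derivative of $h$. That derivative vanishes identically exactly for fractional linear functions, such as (1).

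## 6 Conclusion and Future Work

With an unknown logging policy, the gap determines the minimax rate of any fixed constraint with nonconstant value. For deterministic targets, the sets with zero gap are those lying on a DR cross or a robust regression curve, and these two protections cannot be combined.

Three questions remain. Our upper bound does not give the sharp dependence on $W$. For models that change with $n$, our bounds can differ when $B_n<n^{(\varepsilon-1)/2}$. Finally, the first part of Theorem 4 is only a lower bound, and we do not claim that its dependence on $N$ is sharp.

## Appendix A: Proof of Theorem 1

Here $K$ denotes constants depending only on $W,\Lambda,\varepsilon$.

**Lemma 1.** *The weights in (4) satisfy $|1-c_j|\le5^k$. If $J\sim\mathrm{Poi}(u)$, then $b(u)=Ec_J$ satisfies $|b(u)|\le\min\{1,2/(ku)\}$.*

*Proof.* The roots of $T_k(1-\xi)$ are positive, so its coefficients alternate in sign. Their absolute values therefore sum to $T_k(2)\le4^k$. For $j<k$, this gives $|c_j|\le4^kj!/k^{j+2}\le4^k$.

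By (4), $b(u)=e^{-u}(1-T_k(1-u/k))/(ku)$. For $u\le2k$, write $u=2k\sin^2\vartheta$. Then
$$b(u)=e^{-u}\frac{\sin^2k\vartheta}{k^2\sin^2\vartheta},$$
which satisfies both bounds. For $u>2k$, we have $|T_k(1-u/k)|\le(2u/k)^k\le e^u$. Hence $|b(u)|\le2/(ku)\le1$. ∎

Since $P(n'>n)\le(\sqrt e/2)^n$, it suffices to analyze (5) with an untruncated Poisson sample.

The observations $z=(a,r)$ at context $x$ form a Poisson process $\omega$ with intensity $\lambda\nu_x$, where $\lambda=nt_x/2$. These processes are independent across contexts. We use the Mecke formula and the Poincaré inequality (Last and Penrose, 2017). With $z\sim\nu_x$ independent of $\omega$, they state that
$$E\sum_{z_i\in\omega}H(\omega-z_i,z_i)=\lambda\,EH(\omega,z),\qquad\operatorname{Var}F(\omega)\le\lambda\,E\big(F(\omega+z)-F(\omega)\big)^2$$
for bounded $H$ and square-integrable $F$.

Below, $a$ ranges over the support of $\pi(\cdot|x)$, which has at most $W$ elements. The action counts $J_a$ of $\omega$ are independent Poisson variables with means $u_a\ge\lambda/W$. Put
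$$G=\prod_a(1-c_{J_a}),\qquad\hat v=\sum_a\pi(a|x)\bar r_a,\qquad H(\omega,z)=(1-G)\phi_x(z)+G\hat v.$$
Then $\hat V=\frac2n\sum_xF_x$, where $F_x=\sum_{z_i\in\omega}H(\omega-z_i,z_i)$. By Lemma 1, $|H|\le\bar H:=2(1+\Lambda)5^{kW}$.

**Bias.** If some $J_a=0$, then $G=0$. Otherwise $\hat v$ has conditional mean $v_x(\nu_x)$ given the counts. Therefore
$$EH(\omega,z)-v_x(\nu_x)=\Big(1-\prod_a(1-b(u_a))\Big)\big(E_{\nu_x}\phi_x-v_x(\nu_x)\big).$$
Since $|b|\le1$, the first factor is at most $2^W\max_a|b(u_a)|$ in absolute value. The Mecke formula and Lemma 1 give
$$|E\hat V-V|\le2^W\sum_x\Delta_x\min\Big\{t_x,\frac{4W}{kn}\Big\}\le K\sum_x\Delta_x\min\{t_x,1/m\}\le KB_n.$$
The last step holds because the weights $\min\{t_x,1/m\}$ are at most $1/m$ and sum to at most one.

**Variance.** Let $J$ be the total count of $\omega$. Adding a point $z$ changes $F_x$ by
$$D=H(\omega,z)+\sum_{z_i\in\omega}\big[H(\omega-z_i+z,z_i)-H(\omega-z_i,z_i)\big].$$

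First suppose that every $J_a\geq k+1$. Then $H=\hat v$ in all these terms. If the action of $z$ is outside the support, then $|D|\le1$. If it is $a$, each bracket is at most $1/J_a$ in absolute value, so $|D|\le2+(J-J_a)/J_a$.

The variable $J-J_a$ is independent of $J_a$ and has second moment at most $\lambda^2+\lambda$. For $j\ge1$ we have $j^{-2}\le6/((j+1)(j+2))$ and $j^{-2}\le2/(j+1)$. Hence
$$E[J_a^{-2};J_a\ge1]\le\min\{6/u_a^2,\ 2/u_a\}.$$
Since $u_a\geq\lambda/W$, this case contributes at most $K$ to $ED^2$.

Next suppose that some $J_a\le k$. We always have $|D|\le(2J+1)\bar H$. Also $P(J_a\le k)\le2^kE2^{-J_a}=2^ke^{-u_a/2}$. Using independence again and summing over $a$, this case contributes at most
$$K\bar H^2(k+\lambda)^2\,2^ke^{-\lambda/(2W)}\le\frac{K\,(8\cdot25^W)^k}{1+\lambda}\le\frac{Kn^\varepsilon}{1+\lambda}.$$

The Poincaré inequality now gives $\operatorname{Var}F_x\le K\big(\lambda+n^\varepsilon\min\{\lambda,1\}\big)$. Summing over contexts,
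$$\operatorname{Var}\hat V\le K\big(n^{-1}+n^{\varepsilon-2}\min(N,n)\big).\qquad∎$$

## Appendix B: Proof of Theorem 2

We use Le Cam's inequality in the following form. Suppose two priors give data laws $\mathbb P_\pm$, and $E_\pm|V-V_\pm|\le\zeta$ for some numbers $V_\pm$. Integrating $|\hat V-V_+|+|\hat V-V_-|\ge|V_+-V_-|$ against the minimum of the two laws gives
$$R_n\ge\tfrac12|V_+-V_-|\,\big(1-\mathrm{TV}(\mathbb P_+,\mathbb P_-)\big)-\zeta. \tag{7}$$

**Lemma 2.** *There are probability measures $Q_x^\pm$ on $C_x$ that agree on every affine function of $\nu$ and satisfy $(Q_x^+-Q_x^-)(v_x)=2\Delta_x$.*

*Proof.* If $\Delta_x=0$, take two equal measures. Otherwise, the Hahn–Banach and Riesz theorems give a signed measure $\sigma$ of norm one that annihilates all functions $\nu\mapsto E_\nu\phi$ and has $\sigma(v_x)=\Delta_x$. These functions include the constants. So the positive and negative parts of $\sigma$ each have mass $1/2$, and we take $Q_x^\pm=2\sigma^\pm$. ∎

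**Lemma 3.** *Let $1\leq M\le N-1$ and $k\ge2$ be integers, let $\eta\in(0,1]$, and put $\bar u=\eta^2/(64k)$. Then*
$$R_n\ge\big(1-Me^{-k}-2e^{-n/4}\big)\Big(1-\frac\eta k\Big)^k\,\frac{\bar u\sum_{x\le M}\Delta_x}{2n+M\bar u}-\frac{\kappa}{8\sqrt n}.$$

*Proof.* **The priors.** Put $\tau=1-\eta/k$, $s_0=(\eta/k)^2$ and $L=k/64$, so that $\bar u=Ls_0$. Let
$$s(\vartheta)=1-2\tau\cos\vartheta+\tau^2\in[s_0,4].$$
Let the angle $\Theta$ have the Poisson kernel
$$\frac{1-\tau^2}{s(\vartheta)}=1+2\sum_{j\ge1}\tau^j\cos j\vartheta$$
as its density with respect to the uniform law on the circle. Writing $s=s(\Theta)$, we have
$$E\cos k\Theta=\tau^k,\qquad Es=1-\tau^2,\qquad E[s^j\cos k\Theta]=0\quad(1\le j\le k). \tag{8}$$
The last identity holds because $s(\vartheta)^{j-1}$ is a trigonometric polynomial of degree less than $k$.

Under the prior $\pm$, do the following independently for each $x\le M$.

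1. Draw $\Theta$.
2. With probability $s_0/s$, set $u_x=Ls$. Otherwise set $u_x=0$.
3. Independently of step 2 given $\Theta$, draw $\nu_x$ from $Q_x^+$ with probability $(1\pm\cos k\Theta)/2$, and from $Q_x^-$ otherwise.

Give every other context a fixed law in $C_x$. Set $u_N=2n$, and $u_x=0$ for $M<x<N$. Finally put $U=\sum_xu_x$ and $t_x=u_x/U$. Both priors are supported on the model.

For $x\le M$, both priors have $Eu_x=\bar u$ and $Eu_x^2=\bar uL(1-\tau^2)\le\bar u/32$. For an integer $d\ge1$ and a continuous function $g$,
$$(E_+-E_-)\big[u_x^d\,g(\nu_x)\big]=L^ds_0\,E[s^{d-1}\cos k\Theta]\ (Q_x^+-Q_x^-)(g). \tag{9}$$
This vanishes if $g$ is affine, by Lemma 2. It also vanishes if $2\le d\le k+1$, by (8).

**Total variation.** Given the parameters, draw independent Poisson counts with means $u_x\nu_x(z)$. At context $x$, a count vector $\mathbf j$ has conditional probability
$$\sum_{l\ge0}\frac{(-1)^l\,u_x^{\,l+|\mathbf j|}\,\nu_x^{\mathbf j}}{l!\,\mathbf j!}$$
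in multi-index notation. Group the terms by $d=l+|\mathbf j|$.

The term with $d=0$ is constant, and those with $d=1$ are affine in $\nu_x$. By (9), all terms with $d\le k+1$ have the same expectation under the two priors. For each larger $d$, the absolute values of the terms sum to $(2u_x)^d/d!$, and $2u_x\le k/8$. So the total variation at one context is at most
$$\sum_{d\ge k+2}(e/8)^d\le e^{-k}.$$
Over all contexts it is at most $Me^{-k}$.

These counts are those of a $\mathrm{Poi}(U)$ number of independent samples. Since $U\ge2n$, there are fewer than $n$ samples with probability at most $2^ne^{-U/2}\le e^{-n/4}$. Ordering the samples at random and keeping the first $n$ shows that
$$\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le Me^{-k}+2e^{-n/4}.$$

**Separation.** Write $V=v_N+Y/U$, where $v_N=v_N(\nu_N)$ and $Y=\sum_{x\le M}u_x(v_x(\nu_x)-v_N)$. Put $\bar U=2n+M\bar u$ and $V_\pm=v_N+E_\pm Y/\bar U$. By (9) with $d=1$,
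$$V_+-V_-=\frac{2\tau^k\bar u}{\bar U}\sum_{x\le M}\Delta_x.$$
Since $|Y/U|\le\kappa$, we have $|V-V_\pm|\le(|Y-E_\pm Y|+\kappa|U-\bar U|)/\bar U$. By independence across contexts,
$$E_\pm|V-V_\pm|\le\frac{2\kappa\sqrt{M\bar u/32}}{2n+M\bar u}\le\frac\kappa{8\sqrt n}.$$
The lemma follows from (7). ∎

**Proof of Theorem 2.** There are two distinct contexts with allowed laws whose values differ by at least $\kappa/2$. Indeed, if both extreme values occur at one context, compare them with any value at another.

Fix those two laws. Give the two contexts probabilities $\frac12\pm\frac1{8\sqrt n}$ under one hypothesis, and swap the probabilities under the other. The Kullback–Leibler divergence of the two samples is at most $1/2$, so their total variation is at most $1/2$. By (7),
$$R_n\ge\kappa/(32\sqrt n). \tag{10}$$

Now apply Lemma 3 with $\eta=1$, $k=\lceil3\log n\rceil$ and $M=\min(N-1,m)$. For $n\ge8$, its first factor is at least $1/2$ and its second is at least $1/4$. Also $M\bar u\le n$ and $\sum_{x\le M}\Delta_x\ge mB_n/2$. Thus $R_n\ge c'B_n-\kappa/(8\sqrt n)$ for a universal $c'>0$. By (10), $5R_n\ge c'B_n$. Together with (10), this proves the first claim.

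For the second claim, fix $\eta$, keep the same $k$, and take $M=\lceil n/(\eta\bar u)\rceil=O(n\log n)$. Eventually $M\le N-1$, and $Me^{-k}\to0$. Lemma 3 gives
$$R_n\ge(1-o(1))\frac{e^{-\eta}}{1+2\eta}\,\Delta-\frac\kappa{8\sqrt n}.$$
Since $\eta$ can be arbitrarily small, the claim follows. ∎

## Appendix C: Proof of Corollary 1 and Theorem 3

**Corollary 1.** Here $B_n=\Delta\min\{1,N/m\}$, so the lower bounds follow from Theorem 2.

The sample average of the optimal scores gives $R_n^2\le\Delta^2+\Lambda^2/n$. This proves the upper bound when $\Delta\le n^{-1/2}$, and the upper bound in the limit statement.

If $\Delta\ge n^{2\varepsilon-1/2}$, the last term in Theorem 1 is absorbed by the other two:
$$n^{\varepsilon-2}\min(N,n)\le n^{-1}+n^{2\varepsilon-3}\min(N,n)^2\le n^{-1}+KB_n^2 .$$
The final step uses $n^{2\varepsilon-3}m^2\le Kn^{4\varepsilon-1}\le K\Delta^2$. ∎

**Theorem 3.** We claim that
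$$\Delta=\min_{\alpha,\beta,\gamma}\ \max_{(w,\mu)\in S}\ \frac{|(w-\alpha)(\mu-\beta)-\gamma|}{w}. \tag{11}$$
Proposition 1 gives "$\le$".

For "$\ge$", restrict to laws that put all the mass $1-p$ outside the target action on one fixed action with reward zero. On these laws, the mean of any score is an affine function of $(p,p\mu)$. Each such function can be written uniquely as
$$\beta+(\gamma-\alpha\beta)\,p+\alpha\,p\mu,$$
which is the mean of the score (2). This proves (11).

Hence $\Delta=0$ exactly when $S$ lies on a conic. Parts 1 and 2 follow from Corollary 1 with $\varepsilon=1/8$.

For part 3, an affine function of $(p,p\mu)$ is determined by its values at three noncollinear points. The DR cross contains three such points: two with $w=\hat w$, and one with $w\ne\hat w$. So does an arc with $\gamma\ne0$, because along it
$$p\mu=\beta p+\frac{\gamma p^2}{1-\alpha p},\qquad\frac{d^2(p\mu)}{dp^2}=\frac{2\gamma}{(1-\alpha p)^3}\ne0 .$$
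In either case $S_0$ lies on only one conic, so the enlarged set lies on none. ∎

## Appendix D: Proof of Theorem 4

Constants here depend only on the fixed quantities in Section 3.5.

**Lower bounds.** For $N\le n$, apply (10) to $\mathcal P_{\gamma_0}$. Now assume $N>n$.

Put $\hat p=1/\hat w$ and $h(p)=\beta+\gamma_0p/(1-\alpha p)$. The derivative of $h$ is bounded away from zero. Let $\nu(p)$ be the law with propensity $p$ and mean reward $h(p)$, whose remaining mass is on one fixed action with reward zero.

For $p_\pm$ near $\hat p$ with $p_+-p_-=d>0$, write $\nu(p_\pm)=\bar\nu\pm g$. The value of $\bar\nu$ is
$$\frac{p_+h(p_+)+p_-h(p_-)}{p_++p_-}=\frac{h(p_+)+h(p_-)}2+\frac{d\,\big(h(p_+)-h(p_-)\big)}{2(p_++p_-)}. \tag{12}$$
The last term has absolute value of order $d^2$.

Take uniform contexts and compare two hypotheses. Under the first, $\nu_x=\bar\nu+\xi_xg$ for independent uniform signs $\xi_x$. All these distributions lie in $\mathcal P_{\gamma_0}$. Under the second, $\nu_x=\bar\nu$ for every $x$. For small $d$, the second hypothesis can be placed in each required class:

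- For $\mathcal P_{\rm log}$, take $p_\pm=\hat p\pm d/2$.
- For $\mathcal P_{\rm rew}$, move $p_-$ from $\hat p-d$ to $\hat p$. Since $h$ is continuous and strictly monotone, (12) equals $\hat\mu$ somewhere along the way.
- For part 2, take $p_\pm=\hat p\pm d/2$. Then $\bar\nu$ satisfies (3) for some $\gamma$, which tends to $\gamma_0$ as $d\to0$ and so lies in $\Gamma$.

Let $\chi=\sum_zg(z)^2/\bar\nu(z)$, summed over the three possible outcomes. Their probabilities are bounded away from zero and $|g|\leq\bar\nu$, so $\chi\le\min\{1,Kd^2\}$. With $\xi'$ an independent copy of $\xi$, the second moment of the likelihood ratio under the second hypothesis is
$$E\Big(1+\frac\chi N\sum_x\xi_x\xi_x'\Big)^n\le E\exp\Big(\frac{n\chi}N\sum_x\xi_x\xi_x'\Big)\le\exp\Big(\frac{n^2\chi^2}{2N}\Big).$$
Choose $d^2=c_*\min\{1,\sqrt N/n\}$ for a small constant $c_*$. Then the total variation is at most $1/2$.

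Under the first hypothesis, $V$ has mean $(h(p_+)+h(p_-))/2$ and standard deviation at most $Kd/\sqrt N$. By (7) and (12), the minimax error is at least $cd^2-Kd/\sqrt N$. Since $d\sqrt N\ge\sqrt{c_*}\,n^{1/4}$, this has order $d^2\asymp r_n$ for large $n$.

**Upper bound in part 2.** As in Appendix A, we may use a Poisson subsample whose context counts $J_x$ are independent with means $\lambda_x=nt_x/2$. Within each context, form disjoint pairs in order of arrival. This gives $I=\sum_x\lfloor J_x/2\rfloor$ pairs.

Let $A_i$ indicate that sample $i$ took the target action. For a pair $(i,j)$, put
$$Y=A_i(r_i-\beta)(1-\alpha A_j),\qquad Z=A_iA_j.$$
Given the contexts, the pairs are independent and bounded. By (3), they satisfy $EY=\gamma p^2=\gamma\,EZ$.

Let $\hat\gamma$ minimize $|\sum Y-\gamma'\sum Z|$ over $\gamma'\in\Gamma$. Then $|\hat\gamma-\gamma|\sum Z\le2|\sum(Y-\gamma Z)|$. Let $\bar Z\ge I/W^2$ be the conditional mean of $\sum Z$. We obtain
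$$|\hat\gamma-\gamma|\,\bar Z\le2\Big|\sum(Y-\gamma Z)\Big|+\operatorname{diam}(\Gamma)\,\Big|\sum Z-\bar Z\Big|.$$
The right side has conditional second moment at most $KI$. Since $\Gamma$ is bounded, it follows that $E(\hat\gamma-\gamma)^2\le K\,E(1+I)^{-1}$.

It remains to bound the number of pairs from below. We have
$$E\lfloor J_x/2\rfloor=\frac{\lambda_x}2-\frac{1-e^{-2\lambda_x}}4\asymp\frac{\lambda_x^2}{1+\lambda_x}.$$
The Poincaré inequality gives $\operatorname{Var}\lfloor J_x/2\rfloor\le\lambda_xP(J_x\text{ odd})\le\lambda_x\min\{1,\lambda_x\}$. Hence $\operatorname{Var}I\le K\,EI$. By Cauchy–Schwarz, $EI\ge cn^2/(N+n)$. Chebyshev's inequality then gives
$$E(1+I)^{-1}\le K/EI\le K(1/n+N/n^2).$$

Finally, output
$$\beta+\frac1n\sum_{i\leq n}A_i\big(\alpha(r_i-\beta)+\hat\gamma\big),$$
clipped to $[0,1]$. With $\gamma$ in place of $\hat\gamma$, this expression is unbiased by Proposition 1 and has variance $O(1/n)$. Replacing $\gamma$ by $\hat\gamma$ changes it by at most $|\hat\gamma-\gamma|$. Its root mean squared error is therefore $O(r_n)$. ∎
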